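# Conformal Robustness Control: A Short Proof of Robustness and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal Robustness Control (CRC), proposed by Hu et al. (2026), learns a prediction set by minimizing an empirical risk certificate under an empirical robustness constraint. Its main guarantees bound the robustness gap and the excess risk certificate. The original proof establishes two uniform convergence results, using the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality and Hoeffding's inequality. However, feasibility and optimality each depend only on the *sign* of a sample sum. We show that both guarantees follow by substitution from one lemma about such signs, whose proof takes the expectation of a single product. The argument is self-contained, quotes no concentration inequality, and recovers both theorems under their original conditions, with constants that are equal or smaller.

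## 1 Introduction

A risk-sensitive decision is most useful when it comes with a reliable bound on its loss. Given a covariate $X$ and an unobserved outcome $Y$, one seeks a decision $z(X)$ and a small *risk certificate* $r(X)$ for which the loss $\phi$ obeys

$$\mathbb P\{\phi(Y,z(X))\le r(X)\}\ge 1-\alpha. \tag{1}$$

Conditional robust optimization (Chenreddy et al., 2022) derives both $z$ and $r$ from a prediction set for $Y$. The CRC method of Hu et al. (2026) fits this set subject to the sample version of (1). Their Theorem 3.2 shows that the fitted decision satisfies (1) up to an explicit gap, and their Theorem 3.3 shows that its certificate is nearly optimal.

Both theorems were proved by bounding the absolute difference between empirical and population averages, uniformly in the parameter. This is more than the problem requires. A parameter is feasible when one sample sum is nonnegative, and it beats a competitor when another is nonnegative. It is therefore enough to show that a nonnegative sum rarely has a substantially negative mean. This paper makes three contributions.

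(1) We replace the two uniform convergence arguments by one lemma. It uses only the monotonicity of the function being summed, so it treats the discontinuous constraint and the Lipschitz objective alike.

(2) We prove the lemma from first principles. Since the threshold is zero, an explicit product gives the required constant. No moment generating function has to be estimated, and no auxiliary parameter has to be optimized.

(3) We obtain both theorems at full strength. The constants $5$ and $4$ in the robustness gap both become $2$, and the optimality bound needs no density assumption.

Table 1 compares the two proofs, in the notation of Section 3.3.

*Table 1: Ingredients and conclusions of the two proofs.*

| | Hu et al. (2026) | This paper |
|---|---|---|
| Tail inequalities quoted | DKW (Massart, 1990) and Hoeffding (1963) | None |
| Covering arguments | Two, both two-sided | One, one-sided |
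| Robustness gap | $\frac52t+4L\rho_0/n$ | $t+2L\rho_0/n$ |
| Excess risk certificate | $2B_rt+4L_r/n$ | $2B_rt+2L_r/n$ |
| Failure probabilities | $1/n$ and $2/n$ | $1/(2n)$ and $1/n$ |

## 2 Related Works

CRC is a sample approximation of a chance-constrained program, whose nonparametric population version was studied by Kiyani et al. (2025). Such approximations are commonly analyzed through uniform convergence. Bai et al. (2022, Proposition 2) took this route for learned prediction sets. We retain their standard step, also used by Hu et al. (2026), of comparing the empirical optimizer with a feasible competitor. More recently, Lan et al. (2026, Lemma 2) proved two-sided uniform bounds for Lipschitz chance constraints under a boundary-mass condition, again treating the constraint and the cost separately.

The closest earlier argument is that of Yan et al. (2022, Theorem 2), which streamlines Luedtke & Ahmed (2008, Theorem 10). For a sampled constraint with a margin, it rounds the parameter to a net in one direction and arrives at a binomial tail. Our rounding step is this idea, which also appears in the classical bracketing proof of the Glivenko–Cantelli theorem (van der Vaart & Wellner, 1996, Theorem 2.4.1). Their argument can be adapted to give the robustness bound by adding a density step and Hoeffding's inequality. With that inequality taken as given, the adaptation is also short, and it has a smaller sampling constant. It does not treat the objective. Our saving over it is that the tail inequality and the second covering argument both disappear.

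The product we use is the wealth of a gambler who bets a constant fraction (Kelly, 1956). Waudby-Smith & Ramdas (2020) and Orabona & Jun (2021) used such products to estimate bounded means. The convexity bound (8) below is the symmetric case of one in the proof of Proposition 1 of Orabona & Jun (2021), who credit Orabona & Pál (2016). For a single function, the tail estimate it yields is a special case of Hoeffding (1963, Theorem 1). These devices are all known. Our contribution is the reduction of both CRC guarantees to this one elementary case.

## 3 Robustness and Optimality of CRC

### 3.1 Problem Setup

Let $\mathcal U_\theta(x)\subseteq\mathcal Y$ be a prediction set indexed by $\theta\in\Theta$, and let $\mathcal Z$ be the decision space. The set induces a decision and a certificate,

$$z_\theta(x)=\arg\min_{z\in\mathcal Z}\max_{y\in\mathcal U_\theta(x)}\phi(y,z),\qquad r_\theta(x)=\max_{y\in\mathcal U_\theta(x)}\phi(y,z_\theta(x)).$$

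For $\xi=(X,Y)\sim P$, write $V_\theta(\xi)=\phi(Y,z_\theta(X))-r_\theta(X)$. The certificate is valid exactly when $V_\theta(\xi)\le0$. Given $\alpha\in(0,1)$, the population problem is

$$\min_{\theta\in\Theta}\ \mathbb E[r_\theta(X)]\quad\text{s.t.}\quad\mathbb P\{V_\theta(\xi)\le0\}\ge1-\alpha. \tag{2}$$

All functions of the data are taken to be measurable.

### 3.2 Empirical Optimization

Let $\mathcal D_n$ consist of i.i.d. observations $\xi_i=(X_i,Y_i)\sim P$, $1\le i\le n$, independent of $\xi$. CRC returns a solution $\hat\theta$ of

$$\min_{\theta\in\Theta}\ \frac1n\sum_{i=1}^n r_\theta(X_i)\quad\text{s.t.}\quad\frac1n\sum_{i=1}^n\mathbb 1\{V_\theta(\xi_i)\le0\}\ge1-\alpha. \tag{3}$$

By independence, a conditional expectation over $\xi$ given $\mathcal D_n$ is computed by treating $\hat\theta$ as fixed.

### 3.3 Theoretical Results

We work under the two conditions of Hu et al. (2026), with distances in $\Theta$ measured by $\|\cdot\|_\infty$.

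**Condition 3.1.** *For all $x$ and $y$, the maps $z\mapsto\phi(y,z)$, $\theta\mapsto z_\theta(x)$ and $\theta\mapsto r_\theta(x)$ are Lipschitz with constants $L_\phi$, $L_z$ and $L_r$. Moreover, $|r_\theta(x)|\le B_r$ for a constant $B_r>0$.*

It follows that $V_\theta$ is Lipschitz in $\theta$ with constant $L=L_\phi L_z+L_r$.

**Condition 3.2.** *For each $\theta\in\Theta$, the variable $V_\theta(\xi)$ has a density bounded by $\rho_0$.*

**Definition 3.1 (Covering number).** *An $\epsilon$-covering of $\Theta$ is a subset of $\Theta$ whose open $\epsilon$-balls cover $\Theta$. The least size of such a subset is denoted by $\mathcal N(\Theta,\|\cdot\|_\infty,\epsilon)$.*

Put $N=\mathcal N(\Theta,\|\cdot\|_\infty,n^{-1})$. We assume $N<\infty$, since the bounds are otherwise vacuous, and define

$$t=2\sqrt{\frac{\log(2N)+\log n}{2n}},\qquad\text{so that}\qquad e^{-nt^2/2}=\frac1{2Nn}. \tag{4}$$

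**Theorem 3.1 (Robustness gap).** *Under Conditions 3.1 and 3.2, with probability at least $1-(2n)^{-1}$,*

$$\mathbb P\{\phi(Y,z_{\hat\theta}(X))\le r_{\hat\theta}(X)\mid\mathcal D_n\}\ge1-\alpha-t-\frac{2L\rho_0}{n}.$$

**Theorem 3.2 (Risk certificate optimality).** *Assume Condition 3.1, and fix any $\theta^*\in\Theta$ with $\mathbb P\{V_{\theta^*}(\xi)\le0\}>1-\alpha+t$. With probability at least $1-n^{-1}$,*

$$\mathbb E[r_{\hat\theta}(X)-r_{\theta^*}(X)\mid\mathcal D_n]\le2B_rt+\frac{2L_r}{n}.$$

In this notation, the gap in Theorem 3.2 of Hu et al. (2026) is $\Delta_n=\frac52t+4L\rho_0/n$, at confidence $1-n^{-1}$. That theorem therefore follows from Theorem 3.1 above. Their Theorem 3.3 takes $\theta^*$ to solve (2) at level $1-\alpha+\Delta_n$, and asserts the bound $2B_rt+4L_r/n$ at confidence $1-2n^{-1}$. Since $\Delta_n>t$, it follows from Theorem 3.2 above. The complete proofs are in Appendix A.

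**Remark 3.1.** *The proof uses Condition 3.2 only through the inequality $\mathbb P\{0<V_\theta(\xi)\le2L/n\}\le2L\rho_0/n$. This allows an atom at zero, which occurs when the worst-case label in the prediction set has positive probability. Under this weaker hypothesis, the two-sided uniform bound used in the original proof can be false; see Appendix B.*

## 4 Conclusion and Discussion

The robustness and optimality guarantees of CRC are instances of one statement about the sign of a sample sum. The proof also separates the roles of the assumptions. Lipschitz continuity reduces the parameter space to a finite net, and boundedness and independence control a product at each net point. The density enters once, after the probabilistic argument is finished. Since the min–max form of $z_\theta$ is never used, the same proof applies to any chance-constrained program with these regularity properties.

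## A Proof of Main Results in Section 3.3

### A.1 A Lemma on Signs

**Lemma A.1.** *Let $T\subseteq\Theta$ have an $n^{-1}$-covering with $M$ points. Let $F_\theta(\xi)$ be real-valued and $\Lambda$-Lipschitz in $\theta\in T$, and let $\psi:\mathbb R\to[-1,1]$ be nondecreasing. Outside an event of probability at most $M/(2Nn)$, every $\theta\in T$ satisfies*

$$\sum_{i=1}^n\psi\big(F_\theta(\xi_i)\big)\ge0\quad\Longrightarrow\quad\mathbb E\,\psi\big(F_\theta(\xi)+2\Lambda/n\big)\ge-t. \tag{5}$$

*Proof.* Since $\psi\ge-1$, we may assume $t<1$. For each point $u$ of the covering, set

$$g_u=\psi(F_u+\Lambda/n),\qquad W_u=\prod_{i=1}^n\frac{1+t\,g_u(\xi_i)}{\sqrt{1-t^2}}>0. \tag{6}$$

Suppose that (5) fails at some $\theta$, and choose $u$ within $1/n$ of $\theta$. Monotonicity gives $\psi(F_\theta)\le g_u\le\psi(F_\theta+2\Lambda/n)$, so

$$\sum_{i=1}^n g_u(\xi_i)\ge0\qquad\text{and}\qquad\mathbb E\,g_u(\xi)<-t. \tag{7}$$

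For $s\in[-1,1]$ we have

$$\frac{1+ts}{\sqrt{1-t^2}}\ \ge\ \Big(\frac{1+t}{1-t}\Big)^{s/2}, \tag{8}$$

because the left side is affine in $s$, the right side is convex, and they agree at $s=\pm1$. Multiplying (8) over $s=g_u(\xi_i)$ and using (7) gives $W_u\ge1$.

Thus any failure of (5) forces $\sum_{u\in S}W_u\ge1$, where $S=\{u:\mathbb E\,g_u(\xi)<-t\}$ is a nonrandom set. By Markov's inequality and independence, this event has probability at most

$$\sum_{u\in S}\mathbb E\,W_u=\sum_{u\in S}\Big(\frac{1+t\,\mathbb E\,g_u(\xi)}{\sqrt{1-t^2}}\Big)^n\le M(1-t^2)^{n/2}\le Me^{-nt^2/2}=\frac{M}{2Nn}.\qquad\square$$

### A.2 Proof of Theorem 3.1

Apply Lemma A.1 with $T=\Theta$, $M=N$, $F_\theta=-V_\theta$, $\Lambda=L$ and $\psi(v)=\mathbb 1\{v\ge0\}-(1-\alpha)$. The premise of (5) is the constraint in (3). Hence, with probability at least $1-(2n)^{-1}$, every feasible $\theta$ satisfies

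$$1-\alpha-t\ \le\ \mathbb P\{V_\theta(\xi)\le2L/n\}\ \le\ \mathbb P\{V_\theta(\xi)\le0\}+\frac{2L\rho_0}{n},$$

where the second inequality is Condition 3.2. Take $\theta=\hat\theta$. $\square$

### A.3 Proof of Theorem 3.2

First apply Lemma A.1 with $T=\{\theta^*\}$, $M=1$, $F_{\theta^*}=V_{\theta^*}$, $\Lambda=0$ and $\psi(v)=\mathbb 1\{v>0\}-\alpha$. The conclusion of (5) is false, because $\mathbb P\{V_{\theta^*}(\xi)>0\}-\alpha<-t$. Outside an event of probability at most $1/(2Nn)$, the premise is therefore false too. Fewer than $\alpha n$ observations then have $V_{\theta^*}(\xi_i)>0$, so $\theta^*$ is feasible for (3), and

$$\sum_{i=1}^n\big(r_{\theta^*}(X_i)-r_{\hat\theta}(X_i)\big)\ge0. \tag{9}$$

Next apply the lemma with $T=\Theta$, $M=N$ and

$$F_\theta(\xi)=\frac{r_{\theta^*}(X)-r_\theta(X)}{2B_r}\in[-1,1],\qquad\Lambda=\frac{L_r}{2B_r},\qquad\psi(v)=\max\{-1,\min\{v,1\}\}.$$

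Here $\psi(F_\theta)=F_\theta$, so (9) is the premise of (5) at $\hat\theta$. Since $\psi(v)\le v$ for $v\ge-1$, the conclusion of (5) gives

$$-t\ \le\ \frac{\mathbb E[r_{\theta^*}(X)-r_{\hat\theta}(X)\mid\mathcal D_n]+2L_r/n}{2B_r},$$

which is the stated bound. The two exceptional events have total probability at most $(1+N)/(2Nn)\le1/n$. $\square$

## B Example for Remark 3.1

This example is not used in the proofs. Let $X$ be uniform on $[0,1]$, let $Y=0$, let $\mathcal Z$ be a single point, and let $\phi(y,z)=y$. Take

$$\Theta=\{(2n)^{-1}\mathbb 1_A:\ A\subset[0,1]\text{ finite}\},\qquad\mathcal U_\theta(x)=\{-\theta(x)\}.$$

Condition 3.1 holds, $N=1$, and $V_\theta(\xi)=\theta(X)$. For each $\theta$ this variable is zero almost surely. So the inequality in Remark 3.1 holds, and the population robustness is $1$. However, the parameter with $A=\{X_1,\dots,X_n\}$ has empirical robustness $0$. The largest absolute deviation between empirical and population robustness therefore equals $1$ for every sample.
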